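# On the exact accuracy of the Rice and Euler characteristic approximations for suprema with trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of the maximum of a smooth Gaussian field is commonly approximated through the expected number of high local maxima, or through the expected Euler characteristic of the excursion set. We determine the true size and the sign of the error. For a non-degenerate $C^3$ field of unit variance on a compact manifold with corners, the error is positive at high levels and the exponent in the Taylor–Takemura–Adler bound is exact. For a stationary $C^3$ field on $[0,T]^d$ with compactly supported correlation and a smooth trend of size $O(\sqrt{\log T})$ varying on the scale $T$, both accompanying laws have error $T^{-d\delta+o(1)}$. Here $\delta$ is explicit and is assumed to be less than 1, which is automatic if $d\ge4$ or the correlation is nonnegative. For isotropic $C^5$ fields with sufficiently low side lobes we find the leading term, with its constant, in every dimension. In dimension one the rates carry over to kernel estimates of a smooth positive density when bias and random error are balanced.

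*Key words:* Gaussian fields, Euler characteristic, critical radius, accompanying laws, kernel estimation.

## 1 Introduction and Main Results

In what follows $S$ is a compact smooth manifold with corners of dimension $d\ge1$, for example a cube, a ball or a sphere. Near a point $s$ we use coordinates in which $s=0$ and $S$ is $[0,\infty)^k\times\mathbb R^{d-k}$. A *face at $s$* is obtained by setting some, possibly none, of the first $k$ coordinates equal to zero. We consider

$$X(t)=Y(t)+\mu(t),\qquad t\in S,$$

where $\mu\in C^3(S)$ is a nonrandom trend and $Y$ is a centered Gaussian field satisfying

**N:** the paths of $Y$ are $C^3$, and for distinct $s,t,t'$ the vector formed by $Y(s)$, $\partial_iY(s)$, $\partial_i\partial_jY(s)$ $(i\le j)$, $Y(t)$, $Y(t')$ is non-degenerate.

Let $H$ be the Cameron–Martin space of $Y$, with norm $\|\cdot\|$, and put $r_s(t)=EY(s)Y(t)$. Let $\chi_u$ be the Euler characteristic of $A_u=\{X\ge u\}$. Let $M_u$ be the number of local maxima of $X$ in $A_u$, boundary maxima included. The letter $\Lambda$ stands for either $EM_u$ or $E\chi_u$. On a fixed set one approximates $P(\max X\ge u)$ by $\Lambda$. On a growing set one approximates $P(\max X<u)$ by the *accompanying law* $e^{-\Lambda}$.

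Accompanying laws are needed because the Gumbel limit is approached only logarithmically. This was shown without a trend by Hall (1991), and with a non-negligible trend by Konakov (1994). The latter paper rests on a theorem of Konakov and Piterbarg (1994), by which $\exp(-EM_u)$ is accurate on $[0,T]^d$ up to an unspecified negative power of $T$. For related power bounds see Piterbarg (1996) and Konakov, Panov and Piterbarg (2020), and for numerical comparisons see Azaïs and Mourareau (2019). Our aim is to find the power. It is governed by the error on a fixed set, so we begin there.

**Definition 1.** A point $s$ is *critical* for $g\in C^2(S)$ if $\partial_ig(s)\le0$ for $i\le k$ and $\partial_ig(s)=0$ for $i>k$. Its *critical face* $F(s,g)$ is obtained by setting to zero the coordinates with $\partial_ig(s)<0$. The Hessian of $g$ on the span of this face does not depend on the chart. If it is negative definite there, $s$ is called *regular*.

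For a field of unit variance put

$$\sigma_c=\sup\Big\{\frac{g(t)}{1-r_s(t)}:\ s\ne t,\ \|g\|\le1,\ g(s)=0,\ s\text{ critical for }g\Big\}.$$

This is the cotangent of the critical radius of $\{r_s\}$ in the unit sphere of $H$; see Takemura and Kuriki (2002). If $S$ has no boundary, then

$$\sigma_c^2=\sup_{s\neq t}\frac{\operatorname{Var}(Y(t)\mid Y(s),\nabla Y(s))}{(1-r_s(t))^2}.$$

We recall the best general result in its geometric form. It is not used in our proofs.

**Theorem A** (Taylor, Takemura and Adler (2005)). *For a centered field of unit variance satisfying the regularity conditions of that paper,*

$$\liminf_{u\to\infty}\,-\frac2{u^2}\log\big|E\chi_u-P(\max Y\ge u)\big|\ \ge\ 1+\sigma_c^{-2}.$$

Cheng (2015) gives a related error bound for fields with a trend, and Kuriki, Takemura and Taylor (2022) give one for non-constant variance. As far as we know, matching lower bounds on the error are available only in special cases. Azaïs, Bardet and Wschebor (2002) found the leading term for stationary processes with decreasing correlation on an interval. Azaïs and Wschebor (2008) found the exponent of a Rice-type bound for isotropic fields with monotone correlation on convex sets. The obstacle in general is that $\chi_u-\mathbf 1\{A_u\ne\emptyset\}$ takes both signs when $d\ge2$, so its mean might be small through cancellation. We show that this does not happen.

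**Definition 2.** A *witness* for $g\in C^2(S)$ is a critical point $s$ with $g(s)\ge1$, together with a functional $\ell$ such that $\ell(g)\ge0$, of one of two kinds:

- (a) $\ell(g)=g(t)-g(s)$, where $t\neq s$;
- (b) $\ell(g)=\partial_e^2g(s)$, where $e$ is a unit vector in the span of $F(s,g)$.

Let $\mathcal B$ be the set of functions that have a witness, and let $I=\inf\{\|g\|^2:g\in\mathcal B\cap H\}$.

For a face $F$ at $s$, let $\mathcal K(s,F)$ be the set of $g\in H$ such that $g(s)=1$, $s$ is critical and $F\subset F(s,g)$. We assume

**C:** for all $s$ and $F$, the element of least norm in $\mathcal K(s,F)$ is less than 1 on $S\setminus\{s\}$, and its Hessian at $s$ is negative definite on the span of $F$.

**Theorem 1.** *Let **N** and **C** hold, and let $\mu=\mu_u$ satisfy $\|\mu_u\|_{C^2}=o(u)$. For both choices of $\Lambda$, the difference $\Lambda-P(\max_SX\ge u)$ is positive for large $u$, and*

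$$\lim_{u\to\infty}-\frac2{u^2}\log\big(\Lambda-P(\max_SX\ge u)\big)=I. \tag{1}$$

*If $Y$ has unit variance, then **C** follows from **N**, and $I=1+\sigma_c^{-2}$.*

**Remark.** A trend $um(t)$ of the order of the level, with $m<1$, gives the same excursion set as the centered field $Y/(1-m)$. If $Y$ has unit variance and $\|m\|_{C^2}$ is below a constant depending on $Y$, this field satisfies **C** (Lemma 4). Larger trends can reverse the sign; an example follows the proof of Theorem 1.

We now pass to the cube $S_T=[0,T]^d$ and the field $X=\xi+\mu_T$. Put $u=u_T$ and $v(t)=u-\mu_T(t)$, and assume

**S:** $\xi$ is a centered stationary Gaussian field on $\mathbb R^d$ with unit variance, $C^3$ paths and compactly supported correlation $r$.

**T:** $\mu_T\in C^3(S_T)$; uniformly on $S_T$ we have $|\nabla\mu_T|+|\nabla^2\mu_T|=o(\sqrt{\log T})$ and $v\asymp\sqrt{\log T}$; and $EM_u\asymp1$.

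For a unit vector $e$ let $\lambda_{2j}(e)=\operatorname{Var}\partial_e^j\xi$. Define

$$\kappa=\max_e\frac{\lambda_4(e)}{\lambda_2(e)^2},\qquad \rho=\max\{r(t):t\ne0,\ \nabla r(t)=0\},\qquad \delta=\min\Big\{\frac1{\kappa-1},\frac{1-\rho}{1+\rho}\Big\}.$$

Always $0<\delta\le1$. By Lemma 4, $\delta<1$ if $d\ge4$ or $r\ge0$.

**Theorem 2.** *Let **S** and **T** hold, with $\delta<1$. For both choices of $\Lambda$,*

$$P(\max_{S_T}X<u)-e^{-\Lambda}=T^{o(1)}J_T,\qquad J_T=\int_{S_T}e^{-(1+\delta)v(t)^2/2}dt. \tag{2}$$

*In particular, the difference is positive for large $T$. If also $|\nabla\mu_T|\le T^{-1+o(1)}$, it equals $T^{-d\delta+o(1)}$.*

The last case contains the trends $\lambda_TG(t/T)$ with $G\in C^3$ and $\lambda_T=O(\sqrt{\log T})$, which describe a bias balanced against the random error. Positivity means that critical values computed from either accompanying law are eventually conservative.

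**Theorem 3.** *In addition to **S** and **T**, let $\xi$ be isotropic with $C^5$ paths, scaled so that $\lambda_2=1$, and suppose that $1/(\kappa-1)<(1-\rho)/(1+\rho)$. Let $\mu_T\in C^5$ have derivatives of orders 1 to 4 that are $O(T^{-c})$ for some $c>0$. Then*

$$P(\max_{S_T}X<u)-e^{-EM_u}\sim c_M\,e^{-EM_u}\int_{S_T}v^{2d-5}e^{-(1+\delta)v^2/2}dt, \tag{3}$$

$$P(\max_{S_T}X<u)-e^{-E\chi_u}\sim c_\chi\,e^{-E\chi_u}\int_{S_T}v^{2d-7}e^{-(1+\delta)v^2/2}dt. \tag{4}$$

*Here, with $\omega_d=2\pi^{d/2}/\Gamma(d/2)$,*

$$c_M=\frac{\sqrt{2\pi}\,B}{(1+\delta)\delta^{3/2}},\qquad c_\chi=\frac{3\sqrt{6\pi}\,B}{(\lambda_6-\kappa^2)\delta^{9/2}},\qquad B=\frac{\omega_d}{2(2\pi)^{d+1}}\Big(\frac{4(1+\delta)^2}{9}\sqrt{\frac3\kappa}\Big)^{d-1}.$$

For $d=1$, $c_\chi$ is the constant of Azaïs, Bardet and Wschebor (2002).

**Example.** In Theorem 3 let $\mu_T=\lambda_TG(t/T)$ with $\lambda_T\asymp\sqrt{\log T}$. Suppose that $\int e^{-z(\max G-G)}dx\asymp z^{-\gamma}$ as $z\to\infty$, as holds under Konakov's Laplace regularity. The first-order Rice formula $EM_u\asymp\int v^{d-1}e^{-v^2/2}dt$ then shows that (3) has the exact order

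$$T^{-d\delta}(\log T)^{(d-4)/2+\delta(\gamma-(d-1)/2)}.$$

The error (4) is smaller by one factor of $\log T$.

Finally, let $f_n(x)=(nh)^{-1}\sum_iK((x-y_i)/h)$ be the kernel estimate of a density $f$ on the line, based on $n$ independent observations. Put

$$\xi_n(x)=\sqrt{nh}\,\frac{f_n(x)-f(x)}{\sigma\sqrt{f(x)}},\qquad\sigma^2=\int K^2.$$

Its Gaussian counterpart has $T=1/h$, $\mu_T(t)=E\xi_n(ht)$ and $\xi(t)=\sigma^{-1}\int K(t-y)\,dw(y)$, where $w$ is a Wiener process.

**Theorem 4.** *Let $K\in C^1$ have compact support, with $\int K=1$ and $\int y^jK=0$ for $0<j<p$, where $p\ge2$. Let $f$ be positive and $C^{p+5}$ near $[0,1]$, and let $h\asymp(\log n/n)^{1/(2p+1)}$. Suppose that the Gaussian counterpart satisfies **S** and **T** with $\delta<1$. Then for every $\varepsilon>0$*

$$P(\max_{[0,1]}\xi_n<u)=P(\max_{S_T}X<u)+O(h^{1-\varepsilon}). \tag{5}$$

*Consequently $P(\max\xi_n<u)-e^{-\Lambda}=h^{\delta+o(1)}$. If $\xi$ satisfies the assumptions of Theorem 3, then (3) and (4) also hold with $\max\xi_n$ in place of $\max X$.*

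**Example.** For the triweight kernel $K\propto(1-x^2)_+^3$ we have $\rho=0$ and $\kappa=\int K^2\int K''^2/(\int K'^2)^2=110/39$. The error of the accompanying laws is $h^{39/71+o(1)}$.

All results concern the one-sided maximum. We do not treat $\delta=1$, or density estimates with $d\ge2$.

## 2 Auxiliary lemmas

Let $N$ be the number of critical points of $X$. Under **N**, almost surely $X$ is a Morse function on $S$ and $u$ is a regular value. The Euler characteristic of a component of $A_u$ is then a sum of signs over its critical points, in which local maxima count $+1$. For these facts and for the Kac–Rice formula with weights, see Adler and Taylor (2007, Chapters 9 and 11) and Azaïs and Wschebor (2009, Chapter 6). On any fixed box the maximum of $X$ is almost surely attained only once (Kim and Pollard (1990), Lemma 2.6).

The *cost* of a set $\mathcal A$ of functions is $I(\mathcal A)=\inf\{\|g\|^2:g\in\mathcal A\cap H\}$.

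**Lemma 1.** *Let **N** hold. Let $m=2$, or let $m=4$ and the paths be $C^5$. Suppose that $\|\mu_u\|_{C^m}=o(u)$. For open $\mathcal U$ and closed $\mathcal A$ in $C^m(S)$,*

$$\liminf\frac2{u^2}\log P(X/u\in\mathcal U)\ge-I(\mathcal U),\qquad\limsup\frac2{u^2}\log E[N;\,X/u\in\mathcal A]\le-I(\mathcal A).$$

*Proof.* The first bound follows from the large deviation principle for Gaussian measures (Bogachev (1998), Section 4.9). Balls of $H$ are compact in $C^m$. So a finite cost of a closed set is attained, and the closed $\varepsilon$-neighbourhoods satisfy $I(\mathcal A^\varepsilon)\to I(\mathcal A)$.

There are finitely many vertices, and the large deviation upper bound controls their contribution. By the Kac–Rice formula, an open stratum of positive dimension contributes at most

$$C\sup_tE\big[|\det\nabla^2X(t)|;\ X/u\in\mathcal A\ \big|\ \nabla X(t)=0\big],$$

where derivatives are taken along the stratum. Write $Y=Y^t+\sum\zeta_ih_i$. Here $\zeta$ is the standardized vector $\nabla Y(t)$, the $h_i$ are orthonormal in $H$, and $Y^t$ is independent of $\zeta$. Under the conditioning $X=Y^t+o(u)$ uniformly in $t$, and the determinant has $L^q$ norm $O(u^d)$ for each $q$. For large $u$,

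$$P(Y^t/u\in\mathcal A^\varepsilon)\,P(|\zeta|\le1)\le P(Y/u\in\mathcal A^{2\varepsilon}).$$

Apply Hölder's inequality and the large deviation upper bound, and then let $q\to\infty$ and $\varepsilon\to0$. ∎

The next lemma refines, under **N**, the familiar fact that the reach of a manifold comes either from a bottleneck or from curvature; compare Aamari et al. (2019).

**Lemma 2.** *Let **N** and **C** hold. The set $\mathcal B$ is closed in $C^2$, and the set $\mathcal M$ of its elements with $\|g\|^2=I$ is nonempty. Each $g\in\mathcal M$ has maximum 1 and is of one of two types:*

1. *$\{g\ge1\}=\{s,t\}$, and both points are regular;*
2. *$\{g\ge1\}=\{s\}$, and on the span of $F(s,g)$ the Hessian is negative semidefinite with a one-dimensional kernel $\mathbb Re$.*

*For every witness $(s,\ell)$ of such a $g$, the functional $\langle g,\cdot\rangle$ is a linear combination of $\ell$ and of the value and first derivatives at $s$.*

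*Proof.* Let $s$ be regular for $g$, with critical face $F$. Take a small coordinate box $V$ at $s$ and any $\tilde g$ close to $g$. On $V$, $\tilde g$ strictly increases as the coordinates that vanish on $F$ move to zero. On the convex set $F\cap V$ it has a negative definite Hessian. Hence any critical point of $\tilde g$ in $V$ is regular and is the unique maximizer of $\tilde g$ on $V$.

Now let $g_n\to g$, with witnesses at $s_n\to s$. Then $s$ is critical for $g$ and $g(s)\ge1$. If $s$ is not regular, it carries a witness of kind (b). If it is regular, the witnesses of $g_n$ are eventually of kind (a) with $t_n\notin V$, and a limit point of $(t_n)$ gives a witness for $g$. So $\mathcal B$ is closed. Its cost is finite by **N**, so $\mathcal M\ne\emptyset$.

Let $g\in\mathcal M$ have a witness $(s,\ell)$, and put $F=F(s,g)$. We have $g(s)=1$, because $g/g(s)\in\mathcal B$. The set $\mathcal K(s,F)\cap\{\ell\ge0\}$ lies in $\mathcal B$, so $g$ is its element of least norm. This set is defined by finitely many linear constraints, and the Lagrange multiplier rule gives the stated representation.

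The multiplier of $\ell$ is positive. Otherwise $g$ would have least norm in $\mathcal K(s,F)$, and **C** would give $\ell(g)<0$. Therefore $\ell(g)=0$. By **N**, two different functionals $\ell$ at the same $s$ are not proportional modulo the value and first derivatives at $s$. So each point carries at most one witness.

If $g$ has a witness of kind (a), it follows that $\{g\ge1\}=\{s,t\}$ and $g(t)=1$. Both points are global maxima and carry witnesses of kind (a). Neither can then carry one of kind (b), so $g$ is of type 1. Otherwise $g$ has a witness of kind (b), and its uniqueness gives type 2. ∎

**Lemma 3.** *Under **N** and **C** there is an open set $\mathcal O\supset\mathcal M$ in $C^2$ such that all components of $\{\tilde g\ge1\}$ are contractible for $\tilde g\in\mathcal O$. Moreover, each $g\in\mathcal M$ is a limit in $H$ of interior points of*

$$\mathcal D=\{\tilde g\in C^2:\{\tilde g\ge1\}\text{ has at least two components}\}.$$

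*Proof.* If $\tilde g$ is close to $g\in\mathcal M$, then $\{\tilde g\ge1\}$ lies in small boxes $V$ around the maximizers of $g$. As in the previous proof, its part in $V$ retracts by deformation onto its intersection with $F\cap V$.

For type 1 this intersection is convex. Also $(1+\varepsilon)g$ is an interior point of $\mathcal D$ for small $\varepsilon>0$.

For type 2, $\tilde g$ is strictly concave on each slice of $F\cap V$ orthogonal to $e$. The maximizer on a slice depends continuously on the slice. Moving each point linearly to this maximizer retracts the excursion set onto a copy of a compact subset of the line. Hence its components are contractible.

To approximate $g$ of type 2, take $s'$ near $s$ in the relative interior of $F$. By **N** there is $\tilde g$, close to $g$ in $H$, whose gradient along $F$ vanishes at $s'$ and for which $\partial_e^2\tilde g(s')>0$. Then $s'$ maximizes $\tilde g$ on its slice. For small $\eta$ we can choose $c$ with

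$$\tilde g(s')<c<\min_\pm\tilde g(s'\pm\eta e).$$

The number $c$ is close to 1. The function $\tilde g/c$ is less than 1 off the interior of $V$ and at all points of $V$ that project onto the slice through $s'$. It exceeds 1 somewhere on each side of that slice. These strict inequalities survive small perturbations, so $\tilde g/c$ is an interior point of $\mathcal D$. ∎

**Lemma 4.** *(i) If $Y$ has unit variance and satisfies **N**, then **C** holds and $I=1+\sigma_c^{-2}$. Condition **C** also holds for $Y/(1-m)$ if $m\in C^3$ and $\|m\|_{C^2}$ is small enough.*

*(ii) Let **S** hold, with $r(t)=0$ for $|t|_\infty\ge R$, and let $S$ be a cube of side at least $3R$. Then $\xi$ satisfies **N**, and $I=1+\delta$. The set $\mathcal M$ consists of those of the functions*

$$\frac{r_s+r_t}{1+r(t-s)}\quad(t\ne s,\ \nabla r(t-s)=0),\qquad g_{s,e}=E[\xi(\cdot)\mid\xi(s)=1,\ \partial_e^2\xi(s)=0] \tag{6}$$

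*whose squared norm is $1+\delta$.*

*(iii) Under **S**, $\delta<1$ if $d\ge4$ or $r\ge0$.*

*Proof.* (i) The element of least norm in $\mathcal K(s,F)$ is $r_s$. It is less than 1 off $s$, and its Hessian at $s$ is $-\operatorname{Cov}\nabla Y(s)$. This gives **C**.

Every function in $\mathcal D$ has a witness of kind (a). So by Lemma 3 it is enough to use that kind in computing $I$, and we may take $g(s)=1$. Write $g=r_s+g_1$. Then $g_1(s)=0$, $s$ is critical for $g_1$, $\|g\|^2=1+\|g_1\|^2$, and the constraint is $g_1(t)\ge1-r_s(t)$. Hence $I=1+\sigma_c^{-2}$.

For $Y/(1-m)$ the element of least norm is $g/(1-m)$ with $g\in H$ and $g(s)=1-m(s)$. By **N**, a correction to $r_s$ of norm $O(\|m\|_{C^1})$ meets the constraints. Therefore $\|g-r_s\|^2=\|g\|^2-2g(s)+1$ is small, and $g/(1-m)$ is close to $r_s$ in $C^2$, uniformly in $s$ and $F$. It thus has a negative definite Hessian near its critical point $s$ and is less than 1 away from $s$. This gives **C**.

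(ii) The spectral measure has a density. So distinct partial derivatives of $\xi$ at finitely many points are linearly independent, and **N** holds. The functions (6) belong to $\mathcal B$, and their squared norms are

$$\frac2{1+r(t-s)}\qquad\text{and}\qquad\frac{\lambda_4(e)}{\lambda_4(e)-\lambda_2(e)^2}.$$

The least of these values is $1+\delta$. It remains to show that every minimizer has the form (6).

A minimizer of type 2 satisfies $g(s)=1$ and $\partial_e^2g(s)=0$. Since $g_{s,e}$ has least norm under these two constraints, $g=g_{s,e}$.

For type 1, compare the representations of Lemma 2 at $s$ and at $t$. They show that $g$ is a combination of $r_s$ and $r_t$, so $g=(r_s+r_t)/(1+r(t-s))$. Hence $\nabla g(t)=-\nabla g(s)$ is a positive multiple of $\nabla r(t-s)$. If this vector had a nonzero coordinate, the critical points $s,t$ would lie on opposite facets of the cube. But then $\nabla r(t-s)=0$, a contradiction.

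(iii) A linear change of variables preserves $\kappa$ and makes $\lambda_2(e)\equiv1$. If $\omega$ has the spectral distribution, the average of $\lambda_4(e)$ over the sphere is $3E|\omega|^4/(d(d+2))>3d/(d+2)$. Thus $\kappa>2$ for $d\ge4$.

Suppose that $r\ge0$. At a point of its support farthest from the origin, $r$ vanishes with its first two derivatives. Taylor's formula and nonnegativity give $|\nabla r|^2=o(r)$ near this point. At nearby points with $r(t)>0$,

$$\operatorname{Var}(\xi(t)\mid\xi(0),\nabla\xi(0))=1-o(r(t))>(1-r(t))^2.$$

Hence $\sigma_c>1$ and $\delta=\sigma_c^{-2}<1$. ∎

Under **S**, distances are measured in the maximum norm and $R$ is as in Lemma 4. Partition $S_T$ into equal cubic cells $Q_j$ of side between $R/2$ and $R$. Call $t\in A_u$ a *peak* if $X(t)>X(t')$ for all other $t'\in S_T$ within distance $3R$. Let $W$ be the number of peaks, and put $p_j=P(\sup_{Q_j}X\ge u)$.

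**Lemma 5.** *Under **S**, for any continuous trend,*

$$\big|P(\max_{S_T}X<u)-e^{-EW}\big|\le C\sum_jp_j^2,$$

*where $C$ depends only on $d$.*

*Proof.* Almost surely $W=0$ if and only if $\max X<u$. We have $W=\sum W_j$, where $W_j\in\{0,1\}$ counts the peaks in $Q_j$. The variable $W_j$ is independent of the family of $W_i$ whose cells are more than $7R$ away.

Two peaks are more than $3R$ apart, so their cells are at least $R$ apart and the fields on these cells are independent. Hence $EW_iW_j\le p_ip_j$ for all $i\ne j$. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the error is at most $\sum EW_i\,EW_j+\sum_{i\ne j}EW_iW_j$, with both sums taken over cells within $7R$ of each other. ∎

Let $\Sigma$ be the set of $(a,b)$ for which $\{x:b+ax+x^2/2-x^4/24\ge0\}$ has two components. Put $a_0=2\sqrt2/3$.

**Lemma 6.** *The set $\Sigma$ is bounded and has area $16\sqrt6/35$. There is a constant $C$, and for each $\eta'>0$ there is $\eta>0$, with the following property. Let $L\ge5$ and let $\psi\in C^4[-L,L]$ satisfy*

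$$\psi(0)=b,\quad\psi'(0)=a,\quad\psi''(0)=1,\quad\psi'''(0)=0,\quad|\psi''''+1|\le\eta,\quad\psi(\pm L)<0.$$

*Then $\psi$ has at most two nonnegative local maxima. It has two if $|a|<a_0-\eta'$ and $b>C$, and it has two only if $|a|<a_0+\eta'$ and $b>-C$. If $(a,b)$ is farther than $\eta'$ from $\partial\Sigma$, then $\{\psi\ge0\}$ has two components if and only if $(a,b)\in\Sigma$.*

*Proof.* The boundary of $\Sigma$ is the closed curve on which the polynomial has a double root $x\in[-\sqrt6,\sqrt6]$, namely $a=x^3/6-x$, $b=x^2/2-x^4/8$. The enclosed area is

$$\int_{-\sqrt6}^{\sqrt6}\Big(\frac{x^4}8-\frac{x^2}2\Big)\Big(\frac{x^2}2-1\Big)dx=\frac{16\sqrt6}{35}.$$

Since $\psi''$ is strictly concave, $\psi'$ has at most three zeros. Compare $\psi'$ with $a+x-(1\pm\eta)x^3/6$. There are two interior local maxima if $|a|<a_0(1+\eta)^{-1/2}$, and only if $|a|\le a_0(1-\eta)^{-1/2}$. In that case the critical points lie in $[-4,4]$. There $\psi-b$ is bounded, and $\psi$ differs from the polynomial by $O(\eta)$ in $C^2$. This proves the claims about maxima.

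There are two components exactly when the three critical values have the signs $\ge0,\ <0,\ \ge0$. The $C^2$ approximation preserves this pattern uniformly on compact subsets of the interior of $\Sigma$. Conversely, as $\eta\to0$, every limit of pairs $(a,b)$ for which $\psi$ has this pattern lies in $\overline\Sigma$. ∎

## 3 Proofs of Main Results

**Proof of Theorem 1.** Put

$$D_\chi=\chi_u-\mathbf 1\{A_u\ne\emptyset\},\qquad D_M=M_u-\mathbf 1\{A_u\ne\emptyset\}.$$

Both are at most $2N$ in absolute value. If $X/u\notin\mathcal B$, then $A_u$ has at most one critical point, and both vanish. Lemmas 1 and 2 give

$$E|D_\chi|+ED_M\le e^{-(I-o(1))u^2/2}.$$

The closed set $\mathcal B\setminus\mathcal O$ contains no minimizer, so its cost exceeds some $I'>I$. If $X/u\in\mathcal O$, then $\chi_u$ is the number of components of $A_u$, so that $D_\chi\ge\mathbf 1\{X/u\in\mathcal D\}$. Hence, for large $u$,

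$$ED_\chi\ge P(X/u\in\mathcal O\cap\operatorname{int}\mathcal D)-e^{-I'u^2/2}.$$

By Lemma 3 the open set $\mathcal O\cap\operatorname{int}\mathcal D$ has cost $I$. By Lemma 1 the right side is at least $e^{-(I+o(1))u^2/2}$. The same lower bound holds for $ED_M$, because always $D_M\ge\mathbf 1\{X/u\in\mathcal D\}$. This proves (1). The last assertion is Lemma 4(i). ∎

**Example.** Positivity can fail without **C**. On the circle let $Y=(Z+\varepsilon Y_0)/(2+\cos t)$, where $Y_0$ is stationary and satisfies **N**, and $Z$ is an independent standard normal variable. With probability at least $e^{-(9+o(1))u^2/2}$, $A_u$ is the whole circle and $D_\chi=-1$. On the other hand, $A_u$ can have two components only if $\varepsilon\|Y_0'\|_{C^1}\ge u/2$. By Lemma 1 this event contributes at most $e^{-cu^2/\varepsilon^2}$. For small $\varepsilon$ we get $E\chi_u<P(\max Y\ge u)$ at all high levels.

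**Proof of Theorem 2.** For each cell choose a translate $S_j\subset S_T$ of $[0,11R]^d$ that contains all points of $S_T$ within $5R$ of $Q_j$. These blocks have bounded overlap. Fix $t_j\in Q_j$ and put

$$v_j=v(t_j),\qquad X_j=\frac{X-\mu_T(t_j)}{v_j}\quad\text{on }S_j.$$

Then $A_u\cap S_j=\{X_j\ge1\}$. By stationarity and **T**, Lemma 1 applies to $X_j$ uniformly in $j$, with $I=1+\delta<2$. For each fixed $q>0$,

$$\sum_je^{-qv_j^2/2}=T^{o(1)}\int_{S_T}e^{-qv^2/2}dt.$$

For $q>I$ this is $O(T^{-c}J_T)$ with some $c>0$. We call such quantities *negligible*.

Apply Lemma 1 to the set $\{\max g\ge1\}$, and to a neighbourhood of $(1+\varepsilon)r_s$ with $s$ the center of the block. This gives

$$p_j\le T^{o(1)}e^{-v_j^2/2},\qquad \int_{S_T} e^{-v^2/2}dt=T^{o(1)}EM_u=T^{o(1)}. \tag{7}$$

So $J_T=O(T^{-c})$, and the error in Lemma 5 is negligible.

Let $D$ be the number of components of $A_u$ that contain no peak. Clearly $0\le D\le M_u-W$. A local maximum in $A_u\cap Q_j$ that is not a peak gives a witness for $X_j$. Hence $E(M_u-W)\le T^{o(1)}J_T$.

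For the lower bound, take a minimizer (6) whose maximizers lie in the open cube of side $2R$ concentric with $S_j$. By Lemmas 1 and 3, with probability at least $T^{-o(1)}e^{-Iv_j^2/2}$ the set $A_u\cap S_j$ lies in this cube and has at least two components. These are components of $A_u$, and at most one of them contains a peak. Therefore

$$ED=T^{o(1)}J_T,\qquad E(M_u-W)=T^{o(1)}J_T. \tag{8}$$

Call a component of $A_u$ *exceptional* if its diameter is at least $R$ or its Euler characteristic differs from 1. Let $N'$ be the number of critical points in exceptional components. If one of them lies in $Q_j$, then either $X_j\in\mathcal B\setminus\mathcal O$, or $X_j\ge1$ at two points at least $R$ apart. Both alternatives are closed conditions. The first has cost greater than $I$, and the second has cost at least 2. So $EN'$ is negligible.

Every other component has Euler characteristic 1 and at most one peak. Consequently

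$$|\chi_u-W-D|\le3N'. \tag{9}$$

By (8) and (9), $\Lambda-EW=T^{o(1)}J_T\to0$ for both choices of $\Lambda$. Lemma 5 now gives

$$P(\max_{S_T}X<u)-e^{-\Lambda}\sim e^{-\Lambda}(\Lambda-EW), \tag{10}$$

which proves (2).

If $|\nabla\mu_T|\le T^{-1+o(1)}$, then $v\le\min v+1$ on a set of volume $T^{d-o(1)}$. By (7), $(\min v)^2\sim2d\log T$. Hence $J_T=T^{-d\delta+o(1)}$. ∎

**Proof of Theorem 3.** By (9) and (10) it suffices to evaluate $E(M_u-W)$ and $ED$. Cells within a bounded distance of $\partial S_T$ make a negligible contribution, since $v^2$ changes by $o(1)$ over a distance $T^{c/2}$. We omit them, and we use Lemma 1 in $C^4$.

*Step 1: the extremal shape.* Here $\delta=1/(\kappa-1)$, and $\mathcal M$ consists of the functions

$$g_{s,e}=\delta\,(\kappa r+\partial_e^2r)(\cdot-s).$$

At $s$, their odd derivatives vanish. The Hessian annihilates $e$ and equals $-\theta$ times the identity on $e^\perp$, and $\partial_e^4g_{s,e}(s)=-k$, where

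$$\theta=\tfrac23(1+\delta),\qquad k=\delta(\lambda_6-\kappa^2)>0.$$

Let $\pi_e$ be the projection onto $e^\perp$, and identify $e$ with $-e$. Consider the $2d-1$ equations

$$Z_g(t,e):=\big(\pi_e\nabla g(t),\ \pi_e\nabla^2g(t)e,\ \partial_e^3g(t)\big)=0.$$

For $g=g_{s,e}$ they hold at $(s,e)$. Use as variables the displacement orthogonal to $e$, the rotation of $e$, and the displacement along $e$. The differential of $Z_g$ is then diagonal, with $2d-2$ entries $-\theta$ and one entry $-k$. So every function close to $g_{s,e}$ in $C^4$ has exactly one solution near $(s,e)$.

*Step 2: reduction to a marked count.* Fix a small $\varepsilon>0$. Call a zero $(t,e)$ of $Z_X$ *good* if $(X-\mu_T(t))/v(t)$ is within $\varepsilon$ of $g_{t,e}$ in $C^4$ on the $4R$-neighbourhood of $t$. By Step 1, two good zeros within distance $R$ of each other coincide.

At a good zero, the part of $A_u$ in this neighbourhood lies in a small box around $t$ with one axis along $e$. On the slices orthogonal to $e$, $X$ is strictly concave and has an interior maximizer. Let $\phi(x)$ be the maximum of $X-u$ on the slice through $t+xe$. Write $v=v(t)$ and

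$$y=X(t)-u,\qquad\alpha=\partial_eX(t),\qquad\beta=\partial_e^2X(t).$$

The curve of maximizers passes through $t$ tangentially to $e$. Implicit differentiation gives

$$\phi(0)=y,\quad\phi'(0)=\alpha,\quad\phi''(0)=\beta,\quad\phi'''(0)=0,\quad|\phi''''+kv|\le\eta kv. \tag{11}$$

Here $\eta$ can be made arbitrarily small by choosing first the box and then $\varepsilon$.

Let $m_1$ indicate that $\phi$ has two nonnegative local maxima. Let $m_2$ indicate that $\{\phi\ge0\}$ has two components. If $A_u$ meets the box, its highest point there is a peak. So the box contributes $m_1$ to $M_u-W$ and $m_2$ to $D$.

Conversely, consider a local maximum in $A_u\cap Q_j$ that is not a peak. If $X_j$ lies in a sufficiently small $C^4$-neighbourhood of $\mathcal M$, Step 1 places this maximum in the box of a good zero. By Lemma 1 the expected number of the remaining ones is negligible. Up to negligible terms, therefore,

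$$E(M_u-W)=E\sum_{\rm good}m_1,\qquad ED=E\sum_{\rm good}m_2.$$

*Step 3: the Kac–Rice integral.* The right sides equal

$$\frac12\int dt\int_{|e|=1}E\big[|\det DZ_X|\,m_i;\ \text{good}\ \big|\ Z_X(t,e)=0\big]\,p_{Z_X(t,e)}(0)\,de. \tag{12}$$

At a good zero, $|\det DZ_X|=(1+O(\varepsilon))\,k\theta^{2d-2}v^{2d-1}$. Condition further on $(y,\alpha,\beta)$. For bounded values of these variables, $X-\mu_T(t)=vg_{t,e}+O_P(1)$ locally in $C^4$. So the zero is good with conditional probability tending to 1.

By isotropy, the four vectors

$$(\xi,\partial_e^2\xi),\qquad(\partial_e\xi,\partial_e^3\xi),\qquad\pi_e\nabla\xi,\qquad\pi_e\nabla^2\xi\,e$$

at a given point are independent. Their covariance determinants are $\kappa-1$, $\lambda_6-\kappa^2$, $1$ and $(\kappa/3)^{d-1}$. The quadratic form in the density of the first vector is $\delta(\kappa x_1^2+2x_1x_2+x_2^2)$. Hence the joint density of $(y,\alpha,\beta,Z_X)$ at $Z_X=0$ is at most $1+o(1)$ times

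$$(2\pi)^{-d-1}(3/\kappa)^{(d-1)/2}\,\delta k^{-1/2}\,e^{-Iv^2/2}\,e^{-v(Iy+\delta\beta)}. \tag{13}$$

It is asymptotic to (13) when $y,\alpha,\beta\to0$.

By (11), both marks vanish unless $\beta>0$. For $\beta>0$ apply Lemma 6 to

$$\psi(x)=\frac{kv}{\beta^2}\,\phi\Big(x\sqrt{\frac\beta{kv}}\Big),\qquad a=\frac{\alpha(kv)^{1/2}}{\beta^{3/2}},\qquad b=\frac{ykv}{\beta^2}.$$

Its interval of definition is long enough, because $\beta\le C\varepsilon v$. If either mark equals 1, then $y\ge-C\beta^2/v\ge-C'\varepsilon\beta$. Thus dominated convergence applies in the variables $(vy,a,v\beta)$ for $m_1$, and $(b,a,v\beta)$ for $m_2$.

Up to factors that tend to 1 as $T\to\infty$ and then $\eta'\to0$, the integrals of $e^{-v(Iy+\delta\beta)}$ over the two marked regions are

$$\frac{2a_0}{Iv\,(kv)^{1/2}}\int_0^\infty\beta^{3/2}e^{-\delta v\beta}d\beta=\frac{\sqrt{2\pi}}{Ik^{1/2}\delta^{5/2}}\,v^{-4},$$

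$$\frac{16\sqrt6}{35\,(kv)^{3/2}}\int_0^\infty\beta^{7/2}e^{-\delta v\beta}d\beta=\frac{3\sqrt{6\pi}}{k^{3/2}\delta^{9/2}}\,v^{-6}.$$

All estimates are uniform in $(t,e)$. Multiply by the Jacobian, by the remaining factors of (13), and by $\omega_d/2$. The resulting integrands with respect to $t$ in (12) are $c_Mv^{2d-5}e^{-Iv^2/2}$ and $c_\chi v^{2d-7}e^{-Iv^2/2}$. This proves (3) and (4). ∎

**Proof of Theorem 4.** By Taylor's formula, the derivatives of $\mu_T$ of orders 1 to 5 are $O(h\sqrt{\log n})$. So the last assertions follow from (5) and Theorems 2 and 3. The proof of Theorem 2 also gives $p_j\le h^{1-o(1)}$. Below, $\varepsilon>0$ is arbitrary and may change from line to line.

Let $\mathsf F$ be the distribution function of the observations. By Komlós, Major and Tusnády (1975) and integration by parts, there is a Brownian bridge $\mathsf B$ such that, with probability $1-O(n^{-2})$,

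$$\sup_{S_T}|\xi_n(ht)-\mu_T(t)-\zeta(t)|\le h\log n,\qquad\zeta(t)=\frac{\int K(t-y/h)\,d\mathsf B(\mathsf F(y))}{\sigma\sqrt{hf(ht)}}. \tag{14}$$

Let $Z$ be an independent standard normal variable, and put

$$m(t)=\sigma^{-1}\int K(t-y)\sqrt{hf(hy)}\,dy.$$

The function $m$ is positive for small $h$. The process $\mathsf B(x)+xZ$ is a Wiener process, and $\sqrt{f(hy)/f(ht)}-1$ is $O(h)$ together with its derivative in $t$ when $K(t-y)\ne0$. Hence, for a version of $\xi$,

$$\sup_{S_T}|\zeta+Zm-\xi|\le h\log n \tag{15}$$

with probability $1-O(n^{-2})$. The term $Zm$ has order $\sqrt h$, which may exceed $h^\delta$. We must show that its effect is of second order.

Replace the trend by $\mu_T+zm-x$, where $|z|\le\log n$ and $|x|\le2h\log n$. On each block this shift has Cameron–Martin norm $O(|z|\sqrt h+|x|)$. Expand the Cameron–Martin density in $EW_j$ to first order, bound the remainder by Hölder's inequality, and sum over $j$. With Lemma 5 this gives

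$$P\big(\max(X+zm)<u+x\big)=P(\max X<u)+c_nz+O(h^{1-\varepsilon}),\qquad c_n=O(h^{1/2-\varepsilon}).$$

For either choice of sign put

$$q(z)=P\big(\max(\zeta+\mu_T+zm)<u\pm h\log n\big),\qquad\bar q(z)=Eq(z+Z).$$

By (15),

$$\bar q(z)=P(\max X<u)+c_nz+O(h^{1-\varepsilon}),\qquad|z|\le\log n. \tag{16}$$

The function $q$ is nonincreasing, so $q(z)-q(z+1)\le C(\bar q(z)-\bar q(z+1))$. It therefore varies by $O(h^{1/2-\varepsilon})$ on $|z|\le\log n$, and $q(0)\asymp1$. It is also log-concave, because Gaussian measures are log-concave. So on $|z|\le\frac12\log n$,

$$q=q(0)(1+\psi)+O(h^{1-\varepsilon}),$$

where $\psi=\log(q/q(0))$ is concave. Extend $\psi$ by its tangent lines beyond this interval, and put $\bar\psi(z)=E\psi(z+Z)$. By (16),

$$2\bar\psi(0)-\bar\psi(1)-\bar\psi(-1)=O(h^{1-\varepsilon}).$$

Let $\nu=-\psi''\ge0$ as a measure, and let $\varphi$ be the standard normal density. Then

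$$0\le\psi(0)-\bar\psi(0)=\int E(Z-|x|)_+\,\nu(dx)\le\int\varphi\,d\nu,$$

whereas

$$2\bar\psi(0)-\bar\psi(1)-\bar\psi(-1)=\iint(1-|s|)_+\varphi(x-s)\,ds\,\nu(dx)\ge e^{-1/2}\int\varphi\,d\nu.$$

Hence $q(0)=\bar q(0)+O(h^{1-\varepsilon})$ for both signs. Together with (14) and (16), this proves (5). ∎

## References

[1] Aamari, E., Kim, J., Chazal, F., Michel, B., Rinaldo, A. and Wasserman, L. (2019). Estimating the reach of a manifold. *Electron. J. Stat.* **13**, 1359–1399.

[2] Adler, R. and Taylor, J. (2007). *Random Fields and Geometry.* Springer.

[3] Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25.

[4] Azaïs, J.-M., Bardet, J.-M. and Wschebor, M. (2002). On the tails of the distribution of the maximum of a smooth stationary Gaussian process. *ESAIM Probab. Stat.* **6**, 177–184.

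[5] Azaïs, J.-M. and Mourareau, S. (2019). How sharp are classical approximations for statistical applications? *ALEA* **16**, 711–728.

[6] Azaïs, J.-M. and Wschebor, M. (2008). A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. *Stochastic Process. Appl.* **118**, 1190–1218.

[7] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.

[8] Bogachev, V. (1998). *Gaussian Measures.* Amer. Math. Soc.

[9] Cheng, D. (2015). Excursion probability of certain non-centered smooth Gaussian random fields. arXiv:1502.04414.

[10] Hall, P. (1991). On convergence rates of suprema. *Probab. Theory Related Fields* **89**, 447–455.

[11] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

[12] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

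[13] Konakov, V. (1994). On convergence rates of suprema in the presence of non-negligible trends. Preprint 103, IAAS, Berlin.

[14] Konakov, V., Panov, V. and Piterbarg, V. (2020). Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates. arXiv:2005.11249.

[15] Konakov, V. and Piterbarg, V. (1994). High level excursions of Gaussian fields and the optimal choice of the smoothing parameter. Preprint, University of Lund.

[16] Kuriki, S., Takemura, A. and Taylor, J. (2022). The volume-of-tube method for Gaussian random fields with inhomogeneous variance. *J. Multivariate Anal.* **188**, 104819.

[17] Piterbarg, V. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* Amer. Math. Soc.

[18] Takemura, A. and Kuriki, S. (2002). On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains. *Ann. Appl. Probab.* **12**, 768–796.

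[19] Taylor, J., Takemura, A. and Adler, R. (2005). Validity of the expected Euler characteristic heuristic. *Ann. Probab.* **33**, 1362–1396.
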